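\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Error Control for the Graphical SLOPE\\ via the Rearrangement Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graphical SLOPE (Gslope) estimates a sparse precision matrix with a sorted $\ell_1$ penalty. The main theorem of Riccobello et al.\ (2022) says that, with the Holm tuning sequence and under the assumptions of Hochberg's procedure, Gslope joins distinct components of the true graph with probability at most $\alpha$. We give a half-page proof. It uses no duality and no optimality conditions: when Hochberg's procedure, applied to the correlations between components, rejects nothing, deleting the entries between components increases the objective. The same argument covers the graphical lasso, and it avoids a step of the original proof that fails for non-constant tuning sequences. We use the normalization of the original proof. The printed definitions differ from it by two factors of~2, and we show that both must be corrected for the theorem to hold.
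\end{abstract}

\section{Introduction}\label{sec:intro}

A common task in multivariate analysis is to find out which of many observed variables depend on each other. For a Gaussian vector $X\sim\mathcal N_p(\mu,\Sigma)$ the answer is recorded by the graph on $\{1,\dots,p\}$ whose edges are the nonzero off-diagonal entries of the precision matrix $\Sigma^{-1}$ (see, e.g., \citealp{Lauritzen}). Different connectivity components of this graph are independent. An estimated edge between two of them is therefore a particularly misleading error.

The graphical lasso (Glasso) estimates the graph by maximizing the $\ell_1$-penalized likelihood \citep{Banerjee,Friedman}. \citet{Banerjee} chose its tuning parameter so that the probability of such an error, a family-wise error rate (FWER), is at most $\alpha$. The sorted $\ell_1$ norm of SLOPE \citep{Bogdan} replaces the single parameter by a non-increasing sequence. It was applied to graphical models by, among others, \citet{Lee}, \citet{Mazza} and \citet{Riccobello}. The last authors call the penalized likelihood estimator Gslope. Their main result, Theorem~4, states that FWER control persists when the tuning sequence decays like the critical values of \citet{Holm} and \citet{Hochberg}. Their argument goes through the dual SLOPE norm, a minimax exchange, the dual problem, and separate feasibility and optimality steps. We know of no other proof. The later study of \citet{Hejny} concerns the asymptotic distribution of the estimator.

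Block diagonal solutions of Glasso are well understood. \citet{Witten} and \citet{Mazumder} characterized them through the Karush--Kuhn--Tucker conditions, and \citet{Vu} explained the phenomenon by symmetry. The argument closest to ours is that of \citet[Proposition~4.2]{Ranciati}. They show that a penalized estimator is diagonal by comparing a matrix with its diagonal part and applying Hadamard's inequality. For SLOPE in regression, \citet{Elvira} obtained from the dual problem tests for zero coefficients that compare sorted correlations with the tuning sequence.

In this article we compare a matrix with its \emph{block} diagonal part. The determinant is handled by Fischer's classical inequality, and the penalty by one use of the rearrangement inequality. The latter shows that the $m_0$ entries between components are charged at least the $m_0$ \emph{smallest} tuning parameters. The last $m_0$ Holm constants are exactly the Holm constants for $m_0$ tests, and the theorem follows. Section~\ref{sec:gslope} states the results, Section~\ref{sec:compare} relates them to the original statement and proof, and Appendix~\ref{app:proofs} contains the proofs.

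\section{SLOPE for Gaussian graphical models}\label{sec:gslope}

\subsection{Definition of Gslope}

We observe $n\ge3$ independent copies of $X\sim\mathcal N_p(\mu,\Sigma)$, where $p\ge2$ and $\Sigma\succ0$, and we fix $\alpha\in(0,1)$. The letter $e$ ranges over the $m=p(p-1)/2$ pairs $(i,j)$ with $i<j$. For a symmetric matrix $\Theta=(\theta_{ij})$ let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ be the sorted values $|\theta_e|$. Given $\lambda_1\ge\dots\ge\lambda_m\ge0$ and a symmetric matrix $S$, put
\begin{equation}\label{eq:F}
J_\lambda(\Theta)=\sum_{k=1}^m\lambda_k|\theta|_{(k)},\qquad
F(\Theta)=\log\det\Theta-\tr(S\Theta)-2J_\lambda(\Theta).
\end{equation}
The factor 2 counts both triangles of $\Theta$, as the trace does. Gslope is
\[
\widehat\Theta=\argmax_{\Theta\succ0}F(\Theta),
\]
with $S$ equal to the sample correlation matrix $(r_{ij})$. Glasso is the case of a constant sequence, for which $2J_\lambda(\Theta)=\lambda\sum_{i\ne j}|\theta_{ij}|$, with $S$ equal to the sample covariance matrix. In both cases the maximizer exists and is unique if $\lambda_m>0$ (Appendix~\ref{app:standard}).

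\subsection{Control of edges between distinct connectivity components}

Let $C_i$ and $\widehat C_i$ be the components of node $i$ in the graphs of $\Sigma^{-1}$ and $\widehat\Theta$. Let $\cH$ be the set of pairs whose nodes lie in different true components, and let $m_0=|\cH|$. Then
\begin{equation}\label{eq:event}
\widehat C_i\subset C_i\ \text{ for all } i
\quad\Longleftrightarrow\quad
\widehat\theta_e=0\ \text{ for all } e\in\cH .
\end{equation}
Write $|S_\cH|_{(1)}\ge\dots\ge|S_\cH|_{(m_0)}$ for the sorted values $|S_e|$, $e\in\cH$. Both theorems below come from one deterministic fact.

\begin{lemma}\label{lem}
Let $S$ be symmetric and $\lambda_1\ge\dots\ge\lambda_m\ge0$. If
\begin{equation}\label{eq:cond}
|S_\cH|_{(k)}\le\lambda_{m-m_0+k}\qquad\text{for } k=1,\dots,m_0,
\end{equation}
then every maximizer of $F$ vanishes on $\cH$.
\end{lemma}

Lemma~\ref{lem} is proved in Section~\ref{app:lem}.

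The tuning parameters are critical values of the usual test of zero correlation. Let $P_e$ be the two-sided $p$-value of the statistic $t_e=|r_e|\sqrt{(n-2)/(1-r_e^2)}$. Equivalently, $|r_e|=q(P_e)$ for the strictly decreasing function
\[
q(u)=\frac{t_{n-2}(1-u/2)}{\sqrt{n-2+t_{n-2}^2(1-u/2)}},\qquad 0<u\le1,
\]
where $t_{n-2}(\cdot)$ is the Student quantile function with $n-2$ degrees of freedom. If $\Sigma_e=0$, then $P_e$ is uniform on $(0,1)$. This applies to every $e\in\cH$, because $\Sigma$ is block diagonal along the same components as $\Sigma^{-1}$.

\subsubsection{The Bonferroni parameter for Glasso}

The first consequence of the lemma is Theorem~3 of \citet{Riccobello}, which sharpens the result of \citet{Banerjee}.

\begin{theorem}\label{thm:glasso}
Glasso with $\lambda\ge q(\alpha/m)\,\max_{i<j}\sqrt{S_{ii}S_{jj}}$ satisfies
\[
\Prob\big(\widehat C_i\subset C_i\ \text{for all } i\big)\ge1-\alpha .
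\]
\end{theorem}

Theorem~\ref{thm:glasso} is proved in Section~\ref{app:glasso}.

\subsubsection{The Holm sequence for Gslope}

The Holm sequence is
\begin{equation}\label{eq:holm}
\lambda_k^{\rm Holm}=q\Big(\frac{\alpha}{m+1-k}\Big),\qquad k=1,\dots,m .
\end{equation}
\citet{Riccobello} suppose that the statistics $t_e$ meet the assumptions under which Hochberg's procedure controls the FWER. The conditions they name are independence, multivariate total positivity of order two (MTP$_2$), and positive regression dependence on the subset of true null hypotheses (PRDS). The assumption behind the derivation of \citet{Hochberg} is more general: the inequality of \citet{Simes} holds for sets of true null hypotheses. For the set $\cH$, with sorted $p$-values $P_{(1)}\le\dots\le P_{(m_0)}$, this inequality reads
\begin{equation}\label{eq:simes}
\Prob\Big(P_{(k)}\le\frac{k\alpha}{m_0}\ \text{ for some } k\le m_0\Big)\le\alpha .
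\end{equation}
It holds under each of the three named conditions \citep{Simes,Sarkar,BY}; Appendix~\ref{app:standard} recalls why. Since $k(m_0+1-k)\ge m_0$, it implies
\begin{equation}\label{eq:hoch}
\Prob\Big(P_{(k)}\le\frac{\alpha}{m_0+1-k}\ \text{ for some } k\le m_0\Big)\le\alpha ,
\end{equation}
which says that Hochberg's procedure controls the FWER on $\cH$. This is all we use.

\begin{theorem}\label{thm:gslope}
Assume that the statistics $t_e$ satisfy any one of the above assumptions for Hochberg's procedure, or merely that \eqref{eq:hoch} holds. Then Gslope with the sequence \eqref{eq:holm} satisfies
\[
\Prob\big(\widehat C_i\subset C_i\ \text{for all } i\big)\ge1-\alpha .
\]
\end{theorem}

Theorem~\ref{thm:gslope} is proved in Section~\ref{app:gslope}. It allows $p>n$, and components of any number and size.

\section{Comparison with the original statement and proof}\label{sec:compare}

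Nothing in this section is needed for the proofs.

\subsection{Normalization}

Theorem~\ref{thm:gslope} is Theorem~4 of \citet{Riccobello} in the normalization used in their proof. Their Appendix~C.1 represents the penalty as the maximum of $\tr(U\Theta)$ over symmetric $U$ with upper triangle in the dual SLOPE ball. With the diagonal unpenalized, this maximum is $2J_\lambda(\Theta)$, as in \eqref{eq:F}. Their Appendix~C.3 uses $\Prob(|r_e|\ge\lambda_k^{\rm Holm})=\alpha/(m+1-k)$ for uncorrelated pairs, which is \eqref{eq:holm}.

Their main text instead prints $J_\lambda$ in place of $2J_\lambda$, and a one-sided Student quantile, which amounts to $2\alpha$ in place of $\alpha$ in \eqref{eq:holm}. With either of these the theorem is false. Take $p=2$, $\Sigma=I$ and $\alpha<1/2$. There is only one test, so the dependence assumption is trivially met. The best diagonal matrix is $I$, and the one-sided derivatives in $\theta_{12}$ show that $I$ maximizes $F$ exactly when $|r_{12}|\le\lambda_1$. The probability of a false edge is therefore as follows.
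\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
 & two-sided quantile & one-sided quantile\\\hline
penalty $2J_\lambda$ & $\alpha$ & $2\alpha$\\
penalty $J_\lambda$ & $\Prob\big(|r_{12}|>q(\alpha)/2\big)>\alpha$ & $\Prob\big(|r_{12}|>q(2\alpha)/2\big)>2\alpha$
\end{tabular}
\end{center}
Both corrections are thus forced, and the bound in Theorem~\ref{thm:gslope} is attained.

\subsection{The role of the smallest tuning parameters}

The original proof uses the condition $|S_\cH|_{(k)}\le\lambda_k$, with the $m_0$ \emph{largest} parameters. This makes a block diagonal matrix feasible for the dual problem, from which it is inferred that the solution is block diagonal. The inference is right for Glasso, but not for Gslope.

To see this, let $p=3$, let the components be $\{1,2\}$ and $\{3\}$, and suppose that
\[
S_{12}>\lambda_1>S_{13}>\lambda_2>|S_{23}| .
\]
For the Holm sequence these inequalities define a nonempty open set of correlation matrices: take $S_{13}$ just above $\lambda_2$ and $S_{23}=S_{12}S_{13}$. They give $|S_\cH|_{(k)}\le\lambda_k$ for $k=1,2$. Yet no block diagonal $\Theta\succ0$ maximizes $F$. For small $\varepsilon>0$:
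\begin{itemize}
\item if $\theta_{12}=0$, setting $\theta_{12}=\theta_{21}=-\varepsilon$ raises $F$ by $2\varepsilon(S_{12}-\lambda_1)+O(\varepsilon^2)$;
\item if $\theta_{12}\ne0$, setting $\theta_{13}=\theta_{31}=-\varepsilon$ raises $F$ by $2\varepsilon(S_{13}-\lambda_2)+O(\varepsilon^2)$.
\end{itemize}
In each case $\log\det$ has no first-order term, since $\Theta^{-1}$ vanishes at the perturbed entry. Edges inside components can thus use up the large parameters. This is why \eqref{eq:cond} involves the small ones, and why we apply Hochberg's procedure to $\cH$ rather than to all $m$ pairs.

\section{Discussion}

We derived FWER control for Gslope, and for Glasso along with it, by comparing two values of the objective function. The tools are the inequality $\log x\le x-1$ and the rearrangement inequality. The dual norm, strong duality and the analysis of the dual optimum are not needed. The proof also shows why the Holm sequence fits the problem: each of its tails is again a Holm sequence at the same level, so one choice serves every value of the unknown $m_0$.

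The joint law of the sample correlations enters only through \eqref{eq:hoch}. We have kept this assumption and do not know whether it holds for every $\Sigma$. For the related question about the Simes inequality for two-sided Gaussian tests, see \citet{Zhang}.

\newpage
\appendix
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs of FWER control}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem}}\label{app:lem}

Take any $\Theta\succ0$ that does not vanish on $\cH$, and let $B$ be obtained from $\Theta$ by setting all entries between different components to zero. The blocks of $B$ are principal submatrices of $\Theta$, so $B\succ0$. We show that $F(\Theta)<F(B)$.

\emph{Determinant (Fischer's inequality).} The eigenvalues $d_1,\dots,d_p$ of $B^{-1/2}\Theta B^{-1/2}$ are positive, and they are not all equal to 1 because $\Theta\ne B$. Since $B^{-1}$ is block diagonal, their sum is $\tr(B^{-1}\Theta)=\tr(B^{-1}B)=p$. Hence
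\[
\log\det\Theta-\log\det B=\sum_i\log d_i<\sum_i(d_i-1)=0 .
\]

\emph{Penalty.} List the pairs as $e_1,\dots,e_m$: first those outside $\cH$, by decreasing $|\theta_e|$, and then those in $\cH$, by decreasing $|S_e|$. By the rearrangement inequality \citep[Theorem~368]{HLP}, matching the $\lambda_k$ with the $|\theta_e|$ in sorted order gives the largest sum of products. Using this, and then \eqref{eq:cond}, we get
\[
J_\lambda(\Theta)\ \ge\ \sum_{k=1}^m\lambda_k|\theta_{e_k}|
\ =\ J_\lambda(B)+\sum_{k>m-m_0}\lambda_k|\theta_{e_k}|
\ \ge\ J_\lambda(B)+\sum_{e\in\cH}|S_e\theta_e| .
\]

Finally $\tr(S\Theta)=\tr(SB)+2\sum_{e\in\cH}S_e\theta_e$, so
\[
F(\Theta)-F(B)<-2\sum_{e\in\cH}\big(S_e\theta_e+|S_e\theta_e|\big)\le0 .
\]
Thus $\Theta$ is not a maximizer.\qed

\subsection{Proof of Theorem \ref{thm:glasso}}\label{app:glasso}

By the union bound, with probability at least $1-\alpha$ we have $P_e>\alpha/m$ for all $e\in\cH$. On this event $|S_{ij}|=q(P_{ij})\sqrt{S_{ii}S_{jj}}\le\lambda$ for all $(i,j)\in\cH$. Now apply Lemma~\ref{lem} and \eqref{eq:event}.\qed

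\subsection{Proof of Theorem \ref{thm:gslope}}\label{app:gslope}

By \eqref{eq:hoch}, with probability at least $1-\alpha$ we have $P_{(k)}>\alpha/(m_0+1-k)$ for all $k\le m_0$. On this event, since $q$ is decreasing,
\[
|S_\cH|_{(k)}=q\big(P_{(k)}\big)<q\Big(\frac{\alpha}{m_0+1-k}\Big)=\lambda^{\rm Holm}_{m-m_0+k}
\qquad\text{for all } k\le m_0 .
\]
Now apply Lemma~\ref{lem} and \eqref{eq:event}.\qed

\section{Two standard facts}\label{app:standard}

Both facts are taken as known by \citet{Riccobello}. We include them for completeness.

\paragraph{The estimator is well defined.}
Almost surely $S\succeq0$ has a positive diagonal. Choose $\delta\in(0,1]$ with $\delta|S_e|\le\lambda_m$ for all $e$, and put $c=\delta\min_iS_{ii}>0$. For $\Theta\succ0$ we have $\tr(S\Theta)\ge0$, so
\[
\tr(S\Theta)+2J_\lambda(\Theta)\ \ge\ \delta\Big(\tr(S\Theta)+2\sum_e|S_e\theta_e|\Big)\ \ge\ c\tr\Theta .
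\]
Thus $F(\Theta)\le\log\det\Theta-c\tr\Theta$, which tends to $-\infty$ when an eigenvalue of $\Theta$ tends to $0$ or to $\infty$. Being continuous and strictly concave, $F$ has exactly one maximizer.

\paragraph{The named dependence conditions imply \eqref{eq:simes}.}
PRDS means that, for each true null $e$ and each event that is increasing in the vector of statistics, the conditional probability of the event given $t_e$ is non-decreasing in $t_e$. Independence implies PRDS, and so does MTP$_2$ \citep{Karlin,BY}. Passing to complements shows that the $p$-values are then PRDS as well.

The following argument is that of \citet{BY}. Assume $m_0\ge1$ and put $a_k=k\alpha/m_0$. Let $K$ be the largest $k\le m_0$ with $P_{(k)}\le a_k$, and $K=0$ if there is none. When $K=k\ge1$, at least $k$ pairs $e\in\cH$ have $P_e\le a_k$. Hence
\[
\Prob(K\ge1)\le\sum_{e\in\cH}\sum_{k=1}^{m_0}\frac{\Prob(K=k,\ P_e\le a_k)}{k}
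=\frac{\alpha}{m_0}\sum_{e\in\cH}\sum_{k=1}^{m_0}\Prob(K=k\mid P_e\le a_k).
\]
Fix $e\in\cH$, and set $g_0=0$ and $g_k=\Prob(K\le k\mid P_e\le a_k)$ for $k\ge1$. The event $\{K\le k-1\}$ is increasing in the $p$-values. Its probability given $P_e\le a$ is therefore the average over $[0,a]$ of a non-decreasing function, and so is non-decreasing in $a$. It follows that
\[
\Prob(K=k\mid P_e\le a_k)=g_k-\Prob(K\le k-1\mid P_e\le a_k)\le g_k-g_{k-1}.
\]
Each inner sum is thus at most $g_{m_0}=1$, which gives \eqref{eq:simes}.

\end{document}
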